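\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage[title]{appendix}

\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ob}{\overline{o}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Proof of the Kelly Equilibrium in Competitive Bet-Hedging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Two lineages hedging their bets in a shared environment may compete to be the larger after $n$ generations, or to be the first to reach a size $c$. The main theorem of Tal and Tran (2020) says that the log-optimal (Kelly) strategy is a strict Nash equilibrium of both games, and the only pure one. We give a single elementary proof for both games, by showing that no challenger does better against Kelly than it would in a contest lasting one generation. We assume i.i.d.\ environments, strategies that are distinguished by their growth factors, independent initial sizes uniform on $[0,b]$ and, for the race, that the Kelly lineage reaches the target almost surely. The original proof uses the last two conditions tacitly, and examples show that neither can be omitted. The theorem concerns the games without extinction. On a finite set of strategies containing Kelly, we show that it persists for all sufficiently low extinction thresholds.
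\end{abstract}

\noindent{\em Keywords: bet-hedging, Kelly gambling, competitive optimality, Nash equilibrium, Kraft inequality, extinction risk.}

\section{Introduction}

\begin{quote}
``He who has begun has half done.'' -- Horace, \emph{Epistles} I.2
\end{quote}

\noindent
A gambler who maximizes the expected logarithm of wealth eventually outgrows every essentially different rival (\citealp{kelly56}; \citealp{breiman61}). The same criterion underlies much of the theory of biological bet-hedging, where a genotype spreads its offspring over several phenotypes as insurance against an unpredictable environment (\citealp{cohen66}; \citealp{donaldson10}; \citealp{rl11}). This justification is asymptotic, whereas a contest between lineages may be settled within a few generations.

\citet{tt20} addressed the difficulty with two games between lineages of random initial size. One is won by the lineage that is larger at a fixed horizon, and the other by the lineage that first reaches a fixed target. Their main theorem (Propositions 3--6 of that paper) identifies the Kelly strategy as the strict and unique pure equilibrium of each game, whatever the horizon or target. Their simulations suggest that a low risk of extinction leaves this conclusion intact.

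\subsection{Background: The existing arguments}

The starting point is the inequality of \citet{bc80}. If $V$ is uniform on $[0,1]$ and independent of $Y\ge0$, then $\PP(V<Y)\le\E Y$. Since the expected ratio of any wealth to the Kelly wealth is at most one, a suitably randomized Kelly investor wins at least half of the time. This gives a weak equilibrium at a fixed horizon. The theorem of Tal and Tran asks for more: strictness, uniqueness, and a race whose duration depends on the initial sizes of both players.

For two environments, Tal and Tran compute the Kelly strategy in closed form in three parameter regimes. They expand the fixed-horizon payoff as a binomial sum, split that sum in two, and estimate one part by the inequality of the means. The race is then treated separately, by decomposing it according to the challenger's arrival time and invoking the fixed-horizon result. This last step has a gap, because the arrival time is not independent of who is ahead (Section~\ref{sec:disc}).

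Here we replace these arguments with one estimate. It needs no formula for the Kelly strategy or for a multi-generation payoff, and it applies to any finite number of environments. The complete proof of the equilibrium theorem, under the assumptions listed below, occupies Appendices~\ref{app:bound} and~\ref{app:nash}.

\section{Methods}

\subsection{The fitness matrix model}\label{sec:model}

The environments $X_1,X_2,\ldots$ are i.i.d.\ on $\{1,\ldots,k\}$ with probabilities $p_i$. Environments of probability zero are ignored throughout. Phenotype $j$ has fitness $o_{ij}\ge0$ in environment $i$, with $o_{ii}>0$. A strategy is a probability vector $f$ on the phenotypes. Its growth factor in environment $i$, its growth over $m$ generations, and its logarithmic growth rate are
\[
\ob_i(f)=\sum_j o_{ij}f_j,\qquad
W_m(f)=\prod_{t=1}^m\ob_{X_t}(f),\qquad
L(f)=\sum_i p_i\log\ob_i(f).
\]
The function $e^L$ is continuous on the simplex and positive at its centre. Hence $L$ has a maximizer $f^*$, the Kelly strategy, and $\ob_i(f^*)>0$ for all $i$.

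Two lineages with strategies $f$ and $g$ start from sizes $U$ and $V$ and experience the same environments. We assume the following.
\begin{itemize}
\item[(A1)] $U$ and $V$ are uniform on $[0,b]$, independent of each other and of the environments. We choose units so that $b=1$.
\item[(A2)] Distinct strategies have different growth factors in at least one environment.
\item[(A3)] (For the race only.) A Kelly lineage reaches the target almost surely.
\end{itemize}
Assumption (A2) is automatic in the games of Tal and Tran, where $k=2$, $o_{11}>o_{12}$ and $o_{22}>o_{21}$. By the law of large numbers, (A3) holds for every target if $L(f^*)>0$. If the probabilities $p_i$ are redrawn independently from a fixed law in every generation, as in their nonstationary model, the environments are still i.i.d., so that model is included.

\subsection{The two payoff functions}

For a horizon $n\ge1$, the payoff to the first lineage is
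\[
M_n(f,g)=\PP\big(UW_n(f)>VW_n(g)\big).
\]
For a target $c>0$, let $T=\min\{m\ge1:UW_m(f)\ge c\}$ be the arrival time of the first lineage, and $T'$ that of the second, with $\min\emptyset=\infty$. The earlier arrival wins the race, and simultaneous arrivals are ranked by size:
\[
M_c(f,g)=\PP(T<T')+\PP\big(T=T'<\infty,\ UW_T(f)>VW_T(g)\big).
\]
Tal and Tran also define this payoff conditionally on at least one arrival. We allow either version, assigning payoff zero if the conditioning event is null. Without extinction, (A3) makes the versions agree whenever one player uses $f^*$.

Write $M$ for either $M_n$ or $M_c$. A pair $(f,g)$ is a pure Nash equilibrium if $f$ maximizes $M(\cdot,g)$ and $g$ maximizes $M(\cdot,f)$. It is strict if both maximizers are unique. Since $U$ and $V$ are exchangeable and at most one lineage wins,
\begin{equation}\label{eq:sum}
M(f,g)+M(g,f)\le1 .
\end{equation}

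\subsection{Comparison with a single generation}

Let
\[
\mu(f)=\PP\big(UW_1(f)>VW_1(f^*)\big)
\]
be the chance of beating Kelly in one generation. We prove in Appendix~\ref{app:bound} that, under (A1)--(A3), for both games and for every horizon and target,
\begin{equation}\label{eq:main}
M(f,f^*)\le\mu(f)<\tfrac12\qquad\text{for all }f\ne f^*.
\end{equation}
The idea is that a challenger can win only by being ahead at a time determined by its own trajectory, and that waiting for such a time cannot raise its expected size relative to Kelly. The equilibrium theorem follows at once: \emph{$(f^*,f^*)$ is a strict Nash equilibrium, and there is no other pure equilibrium, symmetric or not} (Appendix~\ref{app:nash}).

\subsection{Adding a risk of extinction}

Given a threshold $d>0$, set a lineage permanently to zero once its size is at most $d$ in some generation $m\ge1$. Denote the resulting payoff by $M^d$. The margin $\frac12-\mu(f)$ in \eqref{eq:main} depends on neither $n$ nor $c$, and it absorbs a small probability of extinction. Under (A1)--(A3), on any finite set of strategies containing $f^*$, Kelly therefore remains the strict and unique pure equilibrium for all small $d$ (Appendix~\ref{app:ext}). On the whole simplex we obtain a weaker conclusion: any pure equilibria converge to $(f^*,f^*)$ as $d\to0$.

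\section{Discussion}\label{sec:disc}

Our assumptions make explicit what the original proof uses. Tal and Tran state their fixed-horizon proposition for initial sizes with a common distribution, but their calculation uses $\PP(V<rU)=r/2$ for $r<1$, the formula for the uniform law on $[0,b]$. Likewise, their treatment of the race takes the arrival probabilities to sum to one. With these conditions deleted the statements are false, already for initial sizes uniform on $[a,b]$ with $a>0$. Appendix~\ref{app:hyp} gives the counterexamples, and also extends the theorem to every initial law with a nonincreasing density.

The idea of examining the race at the challenger's arrival time $T$ is due to Tal and Tran. However, the fixed-horizon bound cannot be applied separately on each event $\{T=m\}$, since early arrival favours a large initial size. Even for two Kelly lineages, $\PP(U>V\mid T=1)=\E[U\mid T=1]>\frac12$ whenever $\PP(T=1)>0$. Our proof bounds the sum over all arrival times at once.

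\subsection{Competitive optimality at fixed and random times}

The first-order condition \eqref{eq:kt} and the use of a uniform initial size come from \citet{bc80,bc88}. The closest recent work is \citet{ramdas26}. His Proposition~4.2 gives the weak bound $\frac12$ at stopping times that do not depend on the log-optimal player's randomization. He notes that they may depend on the opponent's, and his Example~4.3 shows that the restriction is needed. A related stopped inequality appears in \citet[Theorem~4.1]{rm23}. Those results, applied at $T$, would give the weak bound for the race. They do not assert strictness or uniqueness.

Our additional step is to condition on the first environment as well as on $U$. Strictness could otherwise be sought in the equality cases of the stopped inequality, which involve the joint law of $U$ and the size ratio at a random time. After conditioning, it only requires asking whether one of $k$ numbers exceeds $1$. The summation we use is the familiar probabilistic proof of Kraft's inequality, an elementary form of optional stopping. Kraft's inequality plays a similar role in the competitive optimality of Shannon codes \citep[Chapter~5]{ct06}. The deduction of uniqueness is the standard one for zero-sum games, and is also the one used by Tal and Tran.

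\section{Conclusion}

Under (A1)--(A3), a single comparison with the one-generation contest yields the strict and unique Kelly equilibrium for both payoffs. It also proves robustness to low extinction thresholds on finite strategy sets that contain Kelly. We have not treated high thresholds, or finite strategy sets that omit Kelly.

\begin{appendices}

\section{The one-generation bound}\label{app:bound}

\begin{prop}\label{prop:bound}
Assume (A1), (A2) and, for the race, (A3). For either payoff without extinction, and every $f\ne f^*$, we have $M(f,f^*)\le\mu(f)<\frac12$.
\end{prop}

\begin{proof}
Put $r_i=\ob_i(f)/\ob_i(f^*)$ and $q_i=p_ir_i$. The right derivative of $L((1-t)f^*+tf)$ at $t=0$ is $\sum_iq_i-1$. Since $f^*$ is a maximizer,
\begin{equation}\label{eq:kt}
\sum_i q_i\le1 .
\end{equation}

Let $T$ be the challenger's arrival time in the race, and $T=n$ in the fixed-horizon game. In either game the challenger wins only if $T<\infty$ and it is the larger lineage at time $T$, that is,
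\[
V<U\,r_{X_1}\cdots r_{X_T}.
\]
Indeed, a Kelly lineage that loses the race is, at time $T$, either still below $c$ or the smaller of two simultaneous arrivals.

Condition on $U=u$ and $X_1=i$. Whether $T=m$ is now decided by the word $w=X_2\cdots X_m$, which is empty for $m=1$. Let $S$ be the set of words at which $T$ occurs, and write $p(w),q(w),r(w)$ for products over the letters of $w$. No word of $S$ is a prefix of another. So if letters are drawn independently with probabilities $q_j$, with any mass left over in \eqref{eq:kt} given to a dummy letter, the numbers $q(w)$ for $w\in S$ are probabilities of disjoint events. Their sum is thus at most $1$. As $V$ is independent of $U$ and the environments, and $\PP(V<y)\le y$,
\begin{equation}\label{eq:words}
\PP(\text{challenger wins}\mid u,i)\le\sum_{w\in S}p(w)\,u\,r_i\,r(w)
=u\,r_i\sum_{w\in S}q(w)\le u\,r_i .
\end{equation}
The left side is also at most $1$. Averaging over $u$ and $i$ gives
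\[
M(f,f^*)\le\E\min(1,Ur_{X_1})\le\E[Ur_{X_1}]=\tfrac12\sum_iq_i\le\tfrac12 ,
\]
and the second member is $\PP(V<Ur_{X_1})=\mu(f)$. If some $r_i>1$, the second inequality is strict. Otherwise all $r_i\le1$, some $r_i<1$ by (A2), and the last inequality is strict.
\end{proof}

\section{The Nash equilibrium for the payoffs $M_n$ and $M_c$}\label{app:nash}

\begin{prop}[The equilibrium theorem]\label{prop:nash}
Assume (A1), (A2) and, for the race, (A3). Without extinction, for every horizon $n\ge1$ and every target $c>0$, the pair $(f^*,f^*)$ is a strict Nash equilibrium and the only pure Nash equilibrium.
\end{prop}

\begin{proof}
A contest involving a Kelly lineage almost surely has a winner. Its size is always positive and its initial size is continuously distributed, so exact ties have probability zero, and the race ends by (A3). Therefore
\begin{equation}\label{eq:one}
M(f^*,g)+M(g,f^*)=1\qquad\text{for all }g.
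\end{equation}
In particular $M(f^*,f^*)=\frac12$, and Proposition~\ref{prop:bound} says that $(f^*,f^*)$ is a strict equilibrium. It also gives $M(f^*,g)>\frac12$ for $g\ne f^*$. If $(f,g)$ is any equilibrium, then by \eqref{eq:sum}
\[
1\ge M(f,g)+M(g,f)\ge M(f^*,g)+M(f^*,f),
\]
and the right side exceeds $1$ unless $f=g=f^*$.
\end{proof}

\section{Robustness to low extinction thresholds}\label{app:ext}

\begin{prop}\label{prop:ext}
Assume (A1), (A2) and, for the race, (A3).
\begin{enumerate}
\item[(i)] On a finite set of strategies containing $f^*$, there is $d_0>0$ such that, for $0<d<d_0$, the pair $(f^*,f^*)$ is a strict equilibrium of $M^d$ and the only pure one. If $L(f^*)>0$, then $d_0$ can be chosen independently of $n$ and $c$.
\item[(ii)] On the whole simplex, any pure equilibria of $M^d$ converge to $(f^*,f^*)$ as $d\to0$.
\end{enumerate}
\end{prop}

\begin{proof}
Put $\Delta(f)=\frac12-\mu(f)$. This function is continuous, zero at $f^*$ and positive elsewhere. Let $\eps$ be the probability that an unthresholded Kelly lineage has size at most $d$ at some time from $0$ up to and including the horizon, or its own arrival time in the race. The minimum of finitely many positive sizes is positive, so $\eps\to0$ as $d\to0$. If $L(f^*)>0$, then $W_m(f^*)\to\infty$ almost surely. The infimum over all times is then positive too, and the convergence is uniform in $n$ and $c$.

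A Kelly lineage that wins without a threshold, and stays above $d$ in the period just described, also wins with the threshold: its own path is unchanged and its opponent's is no larger. Conditioning on an arrival can only increase a winning probability. Hence \eqref{eq:one} and Proposition~\ref{prop:bound} give
\[
M^d(f^*,g)\ge\tfrac12+\Delta(g)-\eps\qquad\text{for all }g.
\]
Inequality \eqref{eq:sum} still holds for $M^d$. Thus, whenever $\Delta(f)>2\eps$,
\[
M^d(f,f^*)\le\tfrac12-\Delta(f)+\eps<\tfrac12-\eps\le M^d(f^*,f^*).
\]
Moreover, any equilibrium $(f,g)$ satisfies $1\ge M^d(f^*,g)+M^d(f^*,f)$, so $\Delta(f)+\Delta(g)\le2\eps$. For (i), take $d$ so small that $2\eps<\Delta(f)$ for each of the finitely many $f\ne f^*$. Part (ii) follows from compactness of the simplex.
\end{proof}

\begin{rem}
For the race, Tal and Tran test the threshold from time $0$ and remove a lineage one generation after it falls below. The proof applies to this rule unchanged.
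\end{rem}

\section{The role of the assumptions}\label{app:hyp}

Nothing in this appendix is used in the proofs above. The three examples have $k=2$ and $o_{12}=o_{21}=0$, so that $f^*=(p_1,p_2)$.

\medskip\noindent
{\bf A common initial law is not enough.} Let $U,V$ be uniform on $[a,b]$ with $a>0$, and put $\alpha=a/(b-a)$. Take $p_2=\delta$, $o_{11}=o_{22}$, $n=1$ and $f=(1,0)$. The challenger wins exactly when $X_1=1$ and $(1-\delta)V<U$. With $Y=(U-a)/(b-a)$ and $(1+\alpha)\delta\le1$, this has probability
\[
\E\min(1-\delta,\,Y+\alpha\delta)=\tfrac12+\alpha\delta-\tfrac12(1+\alpha)^2\delta^2,
\]
which exceeds $\frac12$ for small $\delta>0$. If also $\delta\le\frac12$ and $a\,o_{11}\delta\ge c$, the race ends in the first generation and has the same payoff. So Kelly is an equilibrium of neither game.

\medskip\noindent
{\bf Assumption (A3) cannot be omitted.} Take $p_1=\frac12$, $o_{11}=o_{22}=\frac32$ and $c\ge b$. A Kelly lineage shrinks by the factor $\frac34$ in every generation and never arrives. The strategy $f=(1,0)$ arrives with positive probability, so $M_c(f,f^*)>0=M_c(f^*,f^*)$.

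\medskip\noindent
{\bf Exact robustness can fail on the whole simplex.} Take $n=1$, $p_1=\frac12$, $o_{11}=8$, $o_{22}=4$ and $0<d<2$. If the challenger and Kelly have growth factors $y,z>d$, the challenger wins with probability
\[
\PP\big(Uy>\max(d,Vz)\big)=
\begin{cases}
(y^2-d^2)/(2yz),&y\le z,\\
1-(z^2+d^2)/(2yz),&y\ge z.
\end{cases}
\]
Both branches have $y$-derivative $1/(2z)+d^2/(2z^3)$ at $y=z$. The derivative of $M^d((x,1-x),f^*)$ at $x=\frac12$ is therefore
\[
\tfrac12\Big[8\Big(\frac18+\frac{d^2}{128}\Big)-4\Big(\frac14+\frac{d^2}{16}\Big)\Big]=-\frac{3d^2}{32}\ne0 .
\]
Thus Kelly is not a best reply to itself, however small $d$ is.

\begin{rem}[Other initial laws]
Propositions~\ref{prop:bound}--\ref{prop:ext} remain true if the uniform law in (A1) is replaced by any law with a nonincreasing density $h$, positive on $(0,b)$ and zero beyond, where $b\le\infty$. Its distribution function $F$ is concave and nondecreasing, with $F(0)=0$. By Jensen's inequality, \eqref{eq:words} becomes
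\[
\PP(\text{challenger wins}\mid u,i)\le\sum_{w\in S}p(w)F\big(ur_ir(w)\big)\le F(ur_i)\le F(u)+uh(u)(r_i-1).
\]
Averaging and using \eqref{eq:kt} gives $M(f,f^*)\le\mu(f)\le\E F(U)=\frac12$. For $f\ne f^*$, (A2) and \eqref{eq:kt} provide an $i$ with $r_i<1$. If $\mu(f)=\frac12$, the last displayed inequality is an equality for almost every $u\in(0,b)$, so $h$ is constant on $(r_iu,u)$ for those $u$. These open intervals cover $(0,b)$, so the law is uniform, and this contradicts Proposition~\ref{prop:bound}. The other two proofs are unchanged.
\end{rem}

\end{appendices}

\end{document}
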